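# The worst-case residual of a remotest-set viscosity algorithm for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** - We study the residual of the viscosity algorithm of Zhang and Guan, which corrects only the most violated constraint. Consider its Halpern form in $\mathbb R^d$, started at the anchor, with no inertia, no safeguard in the step size, and relaxation parameter $\rho\in(0,1]$. For ball constraints and operators with orthonormal rows, the $n$th residual is at most $C\rho^{-1}e^{C\rho d}W/n$, where $C$ is absolute and $W$ measures the Lagrange multipliers. For even $d$ and $\epsilon>0$, we construct one problem whose residual exceeds $(1-\epsilon)\rho^{-1}(2/(2-\rho))^{d/2-1}W/n$ infinitely often. Thus the worst-case constant is exponential in $d$ for $\rho=1$, and of order $d$ for the best $\rho\in(0,1]$.

**Key-Words:** - split feasibility problem with multiple output sets, remotest-set control, Halpern iteration, ball-relaxation, last iterate, lower bound.

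## 1 Introduction

The split feasibility problem with multiple output sets asks for a point of

$$S=\bigcap_{j=1}^r A_j^{-1}(Q_j),\tag{1}$$

where $A_j:H\to H_j$ are bounded linear operators between real Hilbert spaces and $Q_j\subset H_j$ are nonempty, closed and convex. A constraint on the input is included by taking $A_j=I$.

Split feasibility goes back to Censor and Elfving [1], and its basic solver is Byrne's CQ method [2]. Multiple output sets were introduced in [3], and relaxation by balls in [4].

Zhang and Guan [5] combined ball-relaxation, viscosity, inertia and a self-adaptive step with the classical rule of correcting the most violated constraint [6]. They proved strong convergence, without a rate. Their experiments favour a relaxation parameter near $1$, and favour the largest residual over the sum of residuals.

For Halpern's iteration [7] of a nonexpansive map, the sharp $O(1/n)$ bound on the fixed point residual is due to Lieder [8]. It does not apply here, because projection onto the remotest set is discontinuous. Barros et al. [9] give rates for Halpern-type methods under error bounds, whose constants depend on the relative position of the sets.

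A uniform bound is known in one special case. For orthonormal scalar outputs and full projections, the rescaled Halpern iteration is the greedy algorithm for bamboo garden trimming: heights grow at fixed rates and the largest is reset to zero. Bilò et al. [10] bounded the heights by $9$ times the total rate, and Kuszmaul [11] by $4$. The constant cannot be below $2.076$ [12]. In the notation of Definition 2.1, [11] gives $D(x_n)<4W/n$ in every dimension.

A related question concerns the last iterate of the subgradient method [13, 14]. Koren and Segal [15] asked how it depends on the dimension, and the dependence is shown to be linear in [16] (cited from memory and not used below). Those results treat Lipschitz objectives and a prescribed horizon. We borrow from [13] the device of comparing with earlier iterates, and our upper bound for $\rho\le1/d$ is a counterpart of that linear bound.

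In this paper we remove orthogonality. Take balls $Q_j$, operators with $A_jA_j^*=I$, and the Halpern form of the algorithm without its safeguard. For $d\ge2$ and $0<\rho\le1$, we prove that the best constant $\Gamma$ in $D(x_n)\le\Gamma W/n$ on $\mathbb R^d$ satisfies

$$\frac1\rho\Big(\frac2{2-\rho}\Big)^{\lfloor d/2\rfloor-1}\le\Gamma\le\frac C\rho\,e^{C\rho d}.\tag{2}$$

The lower bound is the main result. It is not a transient effect: the large residuals recur forever on one problem, from every starting point, and also with the inertia allowed in [5]. The upper bound involves neither the number of constraints nor the angles between them. An exponential upper bound also holds for ball-relaxations of well-conditioned smooth constraints, under bounds on the step sizes. We do not determine the base of the exponential, and the lower bound does not cover $\rho>1$.

Section 2 contains the lemmas, Section 3 the upper bounds, and Section 4 the example.

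## 2 Preliminaries

Throughout, $H=\mathbb R^d$, $S\ne\emptyset$ and $\|A_j\|\le1$. We write $P_Q$ for the metric projection onto $Q$.

**Definition 2.1** The *residual* is $D(x)=\max_j\operatorname{dist}(A_jx,Q_j)$. For an anchor $u\notin S$, put $z=P_Su$ and $v=u-z$. Let $W\in(0,\infty]$ be the least constant such that

$$\langle v,x-z\rangle\le W D(x)\qquad(x\in H).\tag{3}$$

If $v=\sum A_j^*w_j$ with $w_j$ normal to $Q_j$ at $A_jz$, then $W\le\sum\|w_j\|$. In particular $W$ is finite under Slater's condition. The function $D$ is convex and $1$-Lipschitz, so $x=u$ in (3) gives $D(u)\le\|v\|\le W$.

**Definition 2.2** [4] Let $Q=\{c\le0\}$, where $c$ is continuous and $\sigma$-strongly convex. For $\zeta\in\partial c(y)$, the *ball-relaxation* of $Q$ at $y$ is

$$B(y)=\{y':c(y)+\langle\zeta,y'-y\rangle+\tfrac\sigma2\|y'-y\|^2\le0\}.$$

It contains $Q$. It equals $Q$ if $c(y)=\|y-b\|^2-\mathrm{const}$ and $\sigma=2$, which is how balls will always be described.

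**Lemma 2.1** [17] If $s_n\ge0$, $a_n\in(0,1)$, $\sum a_n=\infty$ and $s_{n+1}\le(1-a_n)s_n+o(a_n)$, then $s_n\to0$.

**Lemma 2.2** If $\nabla c$ is $L$-Lipschitz, then $\operatorname{dist}(y,Q)\le(2L/\sigma)\operatorname{dist}(y,B(y))$.

**Proof** Let $y\notin Q$, $p=P_Qy$, $\ell=\|y-p\|$ and $b=\|\nabla c(p)\|$. Then $c(p)=0$ and $\nabla c(p)$ is a nonnegative multiple of $y-p$. Hence $c(y)\ge b\ell+\sigma\ell^2/2$ and $\|\nabla c(y)\|\le b+L\ell$. Now use $\operatorname{dist}(y,B(y))\ge c(y)/\|\nabla c(y)\|$. □

The next lemma is a form of the standard bound on pairwise obtuse vectors.

**Lemma 2.3** If unit vectors $e_1,\dots,e_m\in\mathbb R^d$ satisfy $\sum_{l\ne k}\max\{\langle e_k,e_l\rangle,0\}\le\omega$ for every $k$, then $m\le2(1+\omega)d$.

**Proof** Write the Gram matrix as $I+M_+-M_-$, where $M_\pm$ are the entrywise positive and negative parts of its off-diagonal part. Then $\|M_+\|\le\omega$, and positive semidefiniteness gives $x^TM_-x\le(1+\omega)\|x\|^2$. Since $M_-$ has nonnegative entries, $\|M_-\|\le1+\omega$. The Gram matrix thus has norm at most $2(1+\omega)$, rank at most $d$ and trace $m$. □

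**Lemma 2.4** Let $a>0$, $y_t\in\mathbb R^d$ and $\Psi_t>0$. Suppose that $\Psi_{t+1}\le(1+a)\Psi_t$ and

$$\|y_{t+1}-y_s\|^2\le\|y_t-y_s\|^2-\Psi_t+(1+a)\Psi_s\qquad(1\le s\le t).\tag{4}$$

Then $\Psi_T\le(1+a)^{36(1+a)^2d}\,\Psi_1$ for every $T$.

**Proof** Put $\sigma_k=(1+a)^{3(k-1)}\Psi_1$, and let $m$ be the number of $k\ge1$ with $\sigma_k<\Psi_T$. Since $\Psi_T\le\sigma_{m+1}$, it suffices to show that $m\le12(1+a)^2d$.

For $k\le m$, let $t_k<T$ be the last time up to $T$ with $\Psi_t\le\sigma_k$. Set

$$\psi_k=\Psi_{t_k},\quad n_k=T-t_k,\quad E_k=\sum_{t_k\le t<T}\Psi_t,\quad b_k=y_{t_k}-y_T.$$

We have $\sigma_k/(1+a)<\psi_k\le\sigma_k$, so $\psi_{k+1}\ge(1+a)^2\psi_k$ and $t_{k+1}>t_k$. Also $\Psi_t\ge\psi_k$ on $[t_k,T]$, so $n_k\psi_k\le E_k$.

Sum (4) over $t_k\le t<T$. With $s=t_k$ this gives

$$0\le\|b_k\|^2\le(1+a)n_k\psi_k-E_k\le aE_k.\tag{5}$$

With $s=t_l$, $l<k$, it gives $\|b_l\|^2\le\|b_k-b_l\|^2-aE_k/(1+a)$, that is,

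$$2\langle b_k,b_l\rangle\le\|b_k\|^2-\frac{aE_k}{1+a}.\tag{6}$$

For $k<m$, (5) also yields

$$E_k\le(1+a)n_k\psi_k\le(1+a)\Big(E_k-E_{k+1}+\frac{E_{k+1}}{(1+a)^2}\Big).$$

Hence $E_{k+1}\le\vartheta E_k$, where $\vartheta=(1+a)/(2+a)$. We divide the indices into two classes.

*Case A:* $\|b_k\|^2<aE_k/(1+a)$. By (6), these vectors have pairwise negative inner products. By Lemma 2.3 there are at most $2d$ of them.

*Case B:* $\|b_k\|^2\ge aE_k/(1+a)$. For two such indices $l<k$, (5) and (6) give

$$\frac{\langle b_k,b_l\rangle}{\|b_k\|\|b_l\|}\le\frac{\|b_k\|}{2\|b_l\|}\le\frac{\sqrt{1+a}}2\,\vartheta^{(k-l)/2}.$$

Lemma 2.3 applies with $\omega=\sqrt{1+a}/(1-\sqrt\vartheta)\le4(1+a)^2$.

Altogether, $m\le2d+2(1+\omega)d\le12(1+a)^2d$. □

## 3 Algorithm and its convergence rate

Let $Q_j=\{c_j\le0\}$ as in Definition 2.2, and let $B_{j,n}$ be its ball-relaxation at $A_jx_n$.

**Algorithm 3.1** [5] Given a contraction $g$ and points $x_0,x_1$, repeat the following steps.

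1. Put $\tilde x_n=x_n+\beta_n(x_n-x_{n-1})$.
2. Choose any $j_n$ maximizing $\operatorname{dist}(A_j\tilde x_n,B_{j,n})$. Put $e_n=(I-P_{B_{j_n,n}})A_{j_n}\tilde x_n$ and $\Phi_n=\|e_n\|$.
3. Put

$$x_{n+1}=\alpha_ng(\tilde x_n)+(1-\alpha_n)(\tilde x_n-\tau_nA_{j_n}^*e_n),\qquad\tau_n=\frac{\rho_n\Phi_n^2}{\|A_{j_n}^*e_n\|^2+\theta_n}.$$

Here $\alpha_n\in(0,1)$, $\beta_n\ge0$, $\rho_n\in(0,2)$ and $\theta_n\ge0$. The correction is omitted if $e_n=0$, and conditions on $\tau_n$ refer to the other steps. In [5] the safeguard satisfies $\inf\theta_n>0$. We allow it to vanish, since otherwise the residual need not be $O(\alpha_n)$ at all (Theorem 4.1).

By the *Halpern form* we mean $g\equiv u$, $x_1=u$, $\beta_n=0$ and $\alpha_n=1/(n+1)$.

**Theorem 3.1** Let $W<\infty$, and let $\{x_n\}$ be generated by the Halpern form. Assume that, for some $\kappa\ge1$ and all $n$,

(C1) $D(x_n)\le\kappa\Phi_n$;

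(C2) $1/\kappa\le\tau_n\le\kappa$ and $\tau_n\|A_{j_n}^*e_n\|^2\le(2-1/\kappa)\Phi_n^2$.

Then $D(x_n)\le C_\kappa^d\,W/n$ for all $n$, where $C_\kappa$ depends only on $\kappa$.

**Proof** Set

$$y_n=n(x_n-z),\quad\lambda_n=nD(x_n),\quad\varphi_n=n\Phi_n,\quad\xi_n=nA_{j_n}^*e_n.$$

Then $y_1=v$, $\lambda_1\le W$, and

$$y_{n+1}=y_n-\tau_n\xi_n+v,\qquad\|\xi_n\|\le\varphi_n\le\lambda_n,\qquad\langle v,y_n\rangle\le W\lambda_n.\tag{7}$$

Since $D$ is convex and $D(z)=0$, we have $tD(z+y_s/t)\le\lambda_s$ for $s\le t$. In particular,

$$\lambda_{n+1}\le\lambda_n+\|y_{n+1}-y_n\|.\tag{8}$$

The projection inequality and $Q_j\subset B_{j,t}$ give $\langle e_t,A_{j_t}(x_t-x)\rangle\ge\Phi_t^2-\Phi_tD(x)$ for every $x$. Taking $x=z+y_s/t$, we obtain

$$\langle\xi_t,y_t-y_s\rangle\ge\varphi_t^2-\varphi_t\lambda_s\qquad(s\le t).\tag{9}$$

Put $h_n=W\lambda_n-\langle v,y_n\rangle\ge0$ and $\Psi_n=\lambda_n^2/(2\kappa^4)+2h_n+W^2$. By (7), (9), (C1) and (C2),

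$$\begin{aligned}\|y_{t+1}-y_s\|^2-\|y_t-y_s\|^2
&\le-\frac{\tau_t}\kappa\varphi_t^2+2\tau_t\varphi_t\lambda_s+2\langle v,y_t-y_s\rangle+2\kappa W\lambda_t+W^2\\
&\le-\frac{\lambda_t^2}{\kappa^4}-2h_t+2\kappa\lambda_t(\lambda_s+2W)+2h_s+W^2\\
&\le-\Psi_t+2\kappa^6(\lambda_s+2W)^2+2h_s+2W^2.\end{aligned}$$

Moreover, (7) and (8) give $\lambda_{n+1}\le(1+\kappa)\lambda_n+W$ and $h_{n+1}\le h_n+2W(\kappa\lambda_n+W)$. So both hypotheses of Lemma 2.4 hold with some $a$ depending only on $\kappa$. Since $\Psi_1\le4W^2$, the result follows. □

**Remark 3.1** By Lemma 2.2, (C1) holds if each $\nabla c_j$ is Lipschitz. Suppose that $\rho_n$ stays in a compact subset of $(0,2)$. Then (C2) holds for $\theta_n=0$ if each $A_j^*$ is bounded below, and for $\theta_n=\Phi_n^2$ with no further assumption on $A_j$. In these cases $\kappa$ does not depend on the relative position of the constraints.

**Theorem 3.2** Let $W<\infty$, and let $\{x_n\}$ be generated by the Halpern form. Assume that $\Phi_n=D(x_n)$ and $\tau_n=\rho\in(0,1]$ for all $n$. Then, with an absolute constant $C$,

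$$D(x_n)\le\frac C\rho\,e^{C\rho d}\,\frac Wn.$$

The hypotheses on $\Phi_n$ and $\tau_n$ hold if every $Q_j$ is a ball, $A_jA_j^*=I$, $\theta_n=0$ and $\rho_n=\rho$.

**Proof** For $\rho\ge1/6$, apply Theorem 3.1 with $\kappa=6$. Let $\rho<1/6$, keep the notation above, and put

$$F_n=\rho\lambda_n^2-2\langle v,y_n\rangle+3W^2/\rho,\qquad\ell_n=\rho\lambda_n+W.$$

By (7), $\|y_{n+1}-y_n\|\le\ell_n$ and $3\rho F_n-\ell_n^2\ge2(\rho\lambda_n-2W)^2\ge0$. By (9), $2\langle\xi_t,y_t-y_s\rangle\ge\lambda_t^2-\lambda_s^2$. Therefore

$$\|y_{t+1}-y_s\|^2\le\|y_t-y_s\|^2-(1-3\rho)F_t+F_s.$$

By (8),

$$F_{n+1}\le F_n+\rho(2\lambda_n\ell_n+\ell_n^2)+2W\ell_n\le F_n+3\ell_n^2\le(1+9\rho)F_n.$$

Lemma 2.4 applies with $\Psi_n=(1-3\rho)F_n$ and $a=9\rho\le3/2$. As $F_1\le4W^2/\rho$, we conclude that

$$(\rho\lambda_n)^2\le3\rho F_n\le12W^2(1+9\rho)^{225d}.\qquad\square$$

## 4 A worst-case example

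The example is a chain of pairs of nearly opposite constraints. While the algorithm alternates within one pair, it slowly raises the violations of the next pair. When both reach the current residual, the algorithm starts alternating in that pair, with a residual about $2/(2-\rho)$ times larger. An asymmetric coupling forces this to happen regardless of the earlier history.

**Example 4.1** Let $d=2K+2$, $0<\rho\le1$ and $0<\eta\le\rho/10$. For small $\delta>0$ and $0\le k\le K+1$, put

$$\varepsilon_k=\delta^{3(K+1-k)},\qquad\gamma_k=\delta^2\varepsilon_k.$$

Thus $\varepsilon_k=\delta\gamma_{k+1}$ for $k\le K$. Choose unit vectors $a_k^+,a_k^-\in\mathbb R^d$, $0\le k\le K$, with

$$\langle a_k^+,a_k^-\rangle=-(1-\varepsilon_k),\qquad\langle a_{k-1}^\pm,a_k^+\rangle=-\gamma_k,\qquad\langle a_{k-1}^\pm,a_k^-\rangle=\eta\gamma_k,$$

and all other inner products zero.

These vectors exist and form a basis if $\delta<1/16$. Indeed, the $k$th diagonal block of the prescribed Gram matrix has least eigenvalue $\varepsilon_k$. The block joining $k-1$ to $k$ has norm at most $2\gamma_k=2\sqrt{\delta\varepsilon_{k-1}\varepsilon_k}$. So the matrix is positive definite.

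We also list the vectors as $a_1,\dots,a_d$. Take

$$A_jx=\langle a_j,x\rangle,\qquad Q_j=[-1,0],\qquad c_j(s)=s^2+s.$$

Then $S$ is a parallelepiped with nonempty interior, and the ball-relaxations are exact. A large ball about the origin may be added as an input set without affecting anything below.

Define $u$ by $\langle a_0^\pm,u\rangle=\varepsilon_0/2$ and $\langle a_k^\pm,u\rangle=0$ for $k\ge1$. Write $u=\sum(w_k^+a_k^++w_k^-a_k^-)$ and $w_k=w_k^++w_k^-$, with $w_{-1}=w_{K+1}^\pm=0$. Adding and subtracting the defining equations gives

$$w_k=(1-\eta)\delta^2w_{k-1}+\frac2\delta(w_{k+1}^+-\eta w_{k+1}^-)+\mathbf 1_{k=0},\qquad w_k^+-w_k^-=\frac{(1+\eta)\gamma_k}{2-\varepsilon_k}\,w_{k-1}.$$

Backward induction yields $w_k^\pm=\frac12(1-\eta+O(\delta))\delta^2w_{k-1}$ for $k\ge1$, and $w_0^\pm=\frac12+O(\delta)$. For small $\delta$, therefore,

$$w_k^\pm>0,\qquad P_Su=0,\qquad W\le\sum_kw_k=1+O(\delta).\tag{10}$$

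**Theorem 4.1** Let $d=2K+2$, $0<\rho\le1$ and $\Gamma<\rho^{-1}(2/(2-\rho))^K$. Then $\eta$ and $\delta$ in Example 4.1 can be chosen so that the following holds. Run Algorithm 3.1 from any $x_0,x_1$, with any contraction satisfying $g(0)=u$, and assume that

(D1) $\alpha_n\to0$ and $0\le1/\alpha_{n+1}-1/\alpha_n\le1$;

(D2) $\beta_n\|x_n-x_{n-1}\|=o(\alpha_n)$ and $\rho_n\to\rho$.

If $\theta_n=o(\alpha_n^2)$, then

$$\limsup_{n\to\infty}D(x_n)/\alpha_n>\Gamma W.$$

If instead $\inf\theta_n>0$, this upper limit is infinite.

We first treat the limiting dynamics. An *orbit* is a bounded sequence $(y_t)_{t\in\mathbb Z}$ with

$$y_{t+1}=y_t-\rho\lambda_ta_{j_t}+u,\qquad\lambda_t=\max\{0,\langle a_{j_t},y_t\rangle\},\tag{11}$$

where $j_t$ maximizes $\langle a_j,y_t\rangle$.

**Lemma 4.1** Let $0<\Lambda<\rho^{-1}((2-2\eta)/(2-\rho))^K$. For all sufficiently small $\delta$, every orbit has $\sup_t\lambda_t>\Lambda$.

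**Proof** Suppose that, along a sequence $\delta\to0$, there are orbits with $\lambda_t\le\Lambda$ for all $t$. The symbols $O$ and $o$ refer to this sequence, with $K,\rho,\eta,\Lambda$ fixed.

Call $p_k=\langle a_k^+,y_t\rangle$ and $q_k=\langle a_k^-,y_t\rangle$ the *coordinates of level $k$*. The coordinate with index $j_t$ is *selected* at time $t$ if $\lambda_t>0$. For an interval $I$ of steps, let $\mu_k^+$ and $\mu_k^-$ be the sums of $\rho\lambda_t$ over the selections of $p_k$ and $q_k$ in $I$. Put $\mu_k=\mu_k^++\mu_k^-$ and $\mu_{-1}=\mu_{K+1}^\pm=0$. The changes over $I$ are

$$\begin{aligned}\Delta p_k&=-\mu_k^++(1-\varepsilon_k)\mu_k^-+\gamma_k\mu_{k-1}+\nu_k,\\
\Delta q_k&=-\mu_k^-+(1-\varepsilon_k)\mu_k^+-\eta\gamma_k\mu_{k-1}+\nu_k,\end{aligned}\tag{12}$$

where

$$\nu_k=\gamma_{k+1}(\mu_{k+1}^+-\eta\mu_{k+1}^-)+\mathbf 1_{k=0}\,\varepsilon_0|I|/2.$$

For fixed $\delta$, summing (11) shows that $\mu_k^\pm/|I|\to w_k^\pm>0$ as $|I|\to\infty$. In particular, every coordinate is selected arbitrarily far in the past.

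*Step 1: Bounds on the coordinates.* Let $B$ be the supremum of the absolute values of all coordinates. Subtracting the equations in (12) gives, on every interval,

$$\mu_k^-\le\mu_k^++4B.\tag{13}$$

Hence $\nu_k\ge-4\delta B$. A coordinate is nonnegative just after it is selected. Applying (12) from its last selection, we find $p_k\ge-4\delta B$ and $q_0\ge-4\delta B$.

Since the last selection of $q_k$, we have

$$\Delta(q_k+\eta p_k)=(1-\varepsilon_k-\eta)\mu_k^++(1+\eta)\nu_k\ge-8\delta B.$$

So $q_k\ge-(2\eta+8\delta)B\ge-B/2$. It follows that

$$B\le\Lambda,\qquad p_k\ge-o(1),\qquad q_0\ge-o(1).\tag{14}$$

Adding the equations in (12) gives, for $k\ge1$,

$$\varepsilon_k\mu_k\le4\Lambda+\gamma_k\mu_{k-1}+2\gamma_{k+1}\mu_{k+1}.\tag{15}$$

We deduce that, on every interval,

$$\varepsilon_k\mu_k=O(1+\gamma_k\mu_{k-1})\quad(k\ge1),\qquad\gamma_{k+1}\mu_{k+1}=O(\delta^2+\delta\varepsilon_k\mu_k)\quad(k\ge0).\tag{16}$$

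Indeed, the second estimate is trivial for $k=K$. The second estimate for $k$ and (15) imply the first for $k$. The first for $k$, multiplied by $\delta^2$, is the second for $k-1$.

*Step 2: One pair in isolation.* For a pair $(p,q)$, write $M=\max\{p,q\}$ and $m=\min\{p,q\}$. The *ideal move* replaces $M,m$ by $(1-\rho)M$ and $m+\rho M$. It preserves $p+q$. Define the Lipschitz functions

$$U=\min\{M,\ p+\rho q,\ q+\rho p\},\qquad Z=m-(1-\rho)M.$$

Note that $(2-\rho)M=p+q-Z$. We claim that, if $U>0$, the values after an ideal move satisfy

$$U'\ge U,\qquad|Z'|\le(1-\rho)|Z|,\qquad|M'-M|\le|Z|.\tag{17}$$

The new entries are at least $(1-\rho)U$ and $U$, which gives the first inequality. If $Z\ge-\rho M$, then $M'=M+Z$ and $Z'=-(1-\rho)Z$. Otherwise $M'=(1-\rho)M$ and $Z'=Z+\rho(2-\rho)M$. In that case $\rho M<|Z|<M$, because $M+Z\ge U>0$, and (17) follows again.

*Step 3: Plateaus.* Put $R=20\Lambda$ and $f_k=\max\{p_k,q_k\}$. For a constant $L>0$, a *$k$-plateau of height $L$* is an interval, depending on $\delta$, on which

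(a) all coordinates of lower levels are at most $f_k$;

(b) $\gamma_{k+1}\mu_k=R+o(1)$;

(c) $f_k\ge L-o(1)$, and $f_k$ has total variation $o(1)$.

We claim that a $k$-plateau of height $L$ exists if, at some time, both of the following hold:

- $p_k+q_k\ge(2-\rho)L-o(1)$;
- $U(p_k,q_k)$ exceeds zero and all coordinates of lower levels by a margin $c>0$ independent of $\delta$.

Let $I$ be the longest interval starting at that time on which no lower level is selected, $\gamma_{k+1}\mu_k\le2R$, and $|I|\le\delta^{-1/2}/\gamma_{k+1}$. By (16), on $I$ the quantities

$$\varepsilon_k\mu_k,\qquad\gamma_k\mu_k,\qquad\gamma_{k+1}\mu_{k+1},\qquad\varepsilon_0|I|$$

are all $o(1)$. By (12), the lower levels change by $o(1)$. The pair $(p_k,q_k)$ makes an ideal move whenever level $k$ is selected, and the absolute values of all its other changes sum to $o(1)$.

By (17), the margin therefore stays above $c/2$. This proves (a), and shows that $I$ does not end through the selection of a lower level. It also gives $\lambda_t\ge c/2$ on $I$. By (16), $\sum_{l\ge k}\mu_l=O(1/\gamma_{k+1})$, so $|I|=O(1/\gamma_{k+1})$. Thus the length restriction does not end $I$ either, and $\gamma_{k+1}\mu_k=2R-o(1)$.

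Divide $I$ into two consecutive parts satisfying (b). The number of selections of level $k$ in the first part tends to infinity. Hence, by (17), $Z=o(1)$ throughout the second part. Summing the second inequality of (17) over the selections of level $k$ in that part gives $\rho\sum|Z|=o(1)$. The third inequality then shows that $f_k$ has total variation $o(1)$ there. Finally, $(2-\rho)f_k=p_k+q_k-Z$ gives $f_k\ge L-o(1)$. The second part is the required plateau.

*Step 4: A $0$-plateau of height $1/\rho$.* The quantity $(p_0-q_0)^2$ changes only when level $0$ is selected. Its increment is then at most

$$2(2-\varepsilon_0)\rho\lambda_t\,[\,p_0+q_0-(2-\rho)\lambda_t\,].$$

Sum over the selections of level $0$ in an interval $I$. The Cauchy–Schwarz inequality gives

$$\sup_t(p_0+q_0)\cdot\frac{\mu_0}\rho\ge(2-\rho)\frac{\mu_0^2}{\rho^2|I|}-O(1).$$

Letting $|I|\to\infty$ for fixed $\delta$, we get $\sup_t(p_0+q_0)\ge(2-\rho)w_0/\rho$. So at some time $p_0+q_0\ge(2-\rho)/\rho-o(1)$. By (14), $U(p_0,q_0)\ge1/2-o(1)$ at that time. Step 3 applies.

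*Step 5: Forcing two consecutive selections.* Let $1\le k\le K$, and let $I$ be a $(k-1)$-plateau of height $L$. Write $p,q,f$ for $p_k,q_k,f_{k-1}$. Let $\bar f\in[L-o(1),\Lambda]$ be the initial value of $f$.

Call a step *feeding* if it selects level $k-1$, and call $\gamma_k\rho\lambda_t$ its *feed*. Such a step raises $p$ by the feed and lowers $q$ by $\eta$ times the feed. The total feed on $I$ is $R+o(1)$. Just before a feeding step we have $p,q\le f$. When $p$ or $q$ is selected, its value is at least $f$.

For $J\subset I$, let $E(J)$ be the total variation of $f$ on $J$ plus $\gamma_{k+1}\mu_{k+1}(J)$. This is additive in $J$, and $E(I)=o(1)$ by (c) and (16).

We claim that the list of level-$k$ selections in $I$ contains $q,p,p$ consecutively. Suppose that it does not. We bound the total feed.

Before the first selection of $q$, or on all of $I$ if there is none, (12) gives

$$\Delta\big(q+(1-\varepsilon_k)p\big)=(1-\varepsilon_k-\eta)\cdot\text{feed}+o(1).$$

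So the feed there is at most $5\Lambda$.

The level-$k$ selections cut the rest of $I$ into gaps. At the start of a gap $p\ge-o(1)$, and at its last feeding step $p\le f$. Hence

$$\text{the feed in any gap is at most }\bar f+o(1).\tag{18}$$

Consider a gap that contains a feeding step and ends with a selection of $q$. At its first feeding step $q\le f$, and at its end $q\ge f$. Its feed is thus at most $E(\text{gap})/\eta$. Together these gaps carry feed $o(1)$.

Consider next a gap that ends with a selection of $p$. By our supposition it begins with a selection of $q$, say at time $t''$. For all but at most one such gap, there is a most recent selection of $p$ in $I$, at a time $t'<t''$. That selection leaves $p\ge(1-\rho)f(t')$. Step $t''$ raises $p$ by at least $\rho f(t'')-\varepsilon_k\rho\lambda_{t''}$. Until $p$ is selected again, only level $k+1$ can lower it.

At the last feeding step of this gap we have $p\le f$. The feed of the gap before that step is therefore at most

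$$\varepsilon_k\rho\lambda_{t''}+E(J),$$

where $J$ runs from $t'$ to the end of the gap. The last feed is at most $\delta^2\varepsilon_k\rho\Lambda=o(1)\,\varepsilon_k\rho\lambda_{t''}$, since $\lambda_{t''}\ge L-o(1)$.

The intervals $J$ are disjoint, since they join consecutive selections of $p$. By (13) and (15), these gaps together carry feed at most

$$(1+o(1))\,\varepsilon_k\mu_k^-(I)+o(1)\le2\Lambda+R/2+o(1).$$

Apply (18) to the exceptional gap and to the final, unfinished gap. We obtain $R\le9\Lambda+R/2+o(1)$, which contradicts $R=20\Lambda$. The claim is proved.

*Step 6: The next plateau.* Take three consecutive selections $q,p,p$ as in Step 5. Each selected value is at least $\bar f-o(1)$. By (18), the two intervening gaps carry feed at most $2\bar f+o(1)$. Just after the third selection, therefore,

$$p\ge(1-\rho)\bar f-o(1),\qquad q\ge(1+\rho-2\eta)\bar f-o(1).$$

Consequently,

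$$p+q\ge(2-2\eta)L-o(1),\qquad U(p,q)\ge\big(1+\rho(\rho-2\eta)\big)\bar f-o(1).$$

By (a) and (c), all coordinates of lower levels are at most $\bar f+o(1)$. Since $\rho>2\eta$, Step 3 gives a $k$-plateau of height $L(2-2\eta)/(2-\rho)$.

Starting from Step 4, we reach a $K$-plateau of height $\rho^{-1}((2-2\eta)/(2-\rho))^K>\Lambda$. This contradicts (14). □

**Proof of Theorem 4.1** We may assume $\Gamma>0$. Choose $\eta$ and $\Lambda$ with

$$\Gamma<\Lambda<\rho^{-1}\big((2-2\eta)/(2-\rho)\big)^K.$$

Then fix $\delta$ so small that (10) and Lemma 4.1 hold and $\Gamma W<\Lambda$. From now on, $O$ and $o$ refer to $n\to\infty$.

We may assume $D(x_n)=O(\alpha_n)$. Then $\{x_n\}$ is bounded. The correction is a projection, relaxed by a factor in $[0,2]$, onto a convex set containing $0$. It therefore does not increase the norm. If $c$ is the contraction coefficient of $g$, then (3) and (D2) give

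$$\|x_{n+1}\|^2\le(1-(1-c)\alpha_n)\|\tilde x_n\|^2+2\alpha_n\langle u,x_{n+1}\rangle\le(1-(1-c)\alpha_n)\|x_n\|^2+o(\alpha_n).$$

Condition (D1) implies $\sum\alpha_n=\infty$, so $x_n\to0$ by Lemma 2.1. Eventually only the upper endpoints of the intervals $Q_j$ can be violated.

Put $y_n=\tilde x_n/\alpha_n$ and $\lambda_n=\Phi_n/\alpha_n=D(x_n)/\alpha_n+o(1)$. For large $n$,

$$y_{n+1}=\chi_n(y_n-\tau_n\lambda_na_{j_n})+u+o(1),\qquad\chi_n=\frac{(1-\alpha_n)\alpha_n}{\alpha_{n+1}}\in[1-\alpha_n,1].\tag{19}$$

The coordinates of $y_n$ are bounded above and all $w_k^\pm$ are positive. Hence $\langle u,y_n\rangle\le O(1)-c_1\|y_n\|$ for some $c_1>0$. The correction is bounded and does not increase the norm, so (19) gives

$$\|y_{n+1}\|^2\le\|y_n\|^2-c_1\|y_n\|+O(1)$$

for large $n$. Thus $\{y_n\}$ is bounded.

If $\inf\theta_n>0$, then $\tau_n\lambda_n\to0$ and $y_{n+1}-y_n\to u\ne0$. This contradiction proves the second assertion.

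If $\theta_n=o(\alpha_n^2)$, then

$$|\tau_n-\rho_n|\lambda_n\le\sqrt{\theta_n}/\alpha_n\to0,$$

so (11) holds up to $o(1)$. When $\lambda_n=0$, we may take $j_n$ to be any index of a largest coordinate. By a diagonal argument, choose $n_i\to\infty$ such that, for every $t\in\mathbb Z$, the points $y_{n_i+t}$ converge and the indices $j_{n_i+t}$ are eventually constant. The limits form an orbit. Lemma 4.1 gives $\limsup\lambda_n>\Lambda>\Gamma W$. □

We can now compare the choices of $\rho$.

**Corollary 4.1** Let $d\ge2$ and $0<\rho\le1$. Consider all problems in $\mathbb R^d$ with balls $Q_j$, $A_jA_j^*=I$ and $W<\infty$. Use the Halpern form with $\theta_n=0$ and $\rho_n=\rho$. The suprema over these problems of

$$\sup_n\frac{nD(x_n)}W\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{nD(x_n)}W$$

both satisfy (2). For $\rho=1$ both are $2^{\Theta(d)}$. Their infima over $\rho\in(0,1]$ are $\Theta(d)$, and $\rho=1/d$ attains this order.

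**Proof** Combine Theorems 3.2 and 4.1, adding an unused coordinate if $d$ is odd. With $K=\lfloor d/2\rfloor-1$, the left side of (2) is at least

$$\rho^{-1}e^{\rho K/2}\ge\max\{1,eK/2\}\ge d/4.$$

At $\rho=1/d$, the right side is $Ce^Cd$. □

**Remark 4.1** The exponential loss comes from choosing the largest residual. Replace the correction in the Halpern form by the plain average $r^{-1}\sum_jA_j^*(I-P_{Q_j})A_jx_n$. Then $y_n=n(x_n-z)$ takes a unit gradient step on

$$G_n(y)=\frac{n^2}{2r}\sum_j\operatorname{dist}\big(A_j(z+y/n),Q_j\big)^2-\langle v,y\rangle.$$

This function has a $1$-Lipschitz gradient, and $G_{n+1}\le G_n$. Hence $G_n(y_n)\le G_1(v)\le0$, and (3) gives $D(x_n)\le2rW/n$. On Example 4.1 this constant is linear in $d$.

**Remark 4.2** Theorem 4.1 concerns individual iterates on a very ill-conditioned problem. It gives no lower bound for the smallest residual found so far, and so it does not conflict with the experiments in [5].
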